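# Width Lowers the Rank That LoRA Needs, but Only Logarithmically

Claude

*Autonomous unpublished manuscript*

## Abstract

*Low-Rank Adaptation* (LoRA) can turn a frozen ReLU network of depth $L$ into a target network of width $d$ and depth $\bar L$ once the rank is about $d\bar L/L$. The width $D$ of the frozen network does not appear in this known bound. We ask whether width can replace rank, and show that it can, at a logarithmic rate. For $L\ge 2\bar L$, $D\ge16d^2$ and almost every frozen network, rank $O\big(\big\lceil \frac dL\big(1+\bar L\frac{\log d}{\log D}\big)\big\rceil\big)$ represents every target exactly. No frozen network improves on this by more than a factor $O(\log d)$. For targets whose widths alternate between $n$ and $d\ge n^2$, our bounds match: the minimum rank is $\Theta\big(\big\lceil \frac nL\big(1+\bar L\frac{\log d}{\log D}\big)\big\rceil\big)$. We also determine, up to constants, how many layers must be adapted. In particular, tuning the first layer of a random network represents every target, and this requires width exponential in $\bar L$.

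## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen network by adding low-rank matrices to its weights. The frozen network is usually much larger than the downstream task requires, so it is natural to ask how this excess size lowers the rank.

For depth, Zeng & Lee (2024) gave an answer. Under a non-singularity assumption, a frozen fully connected ReLU network (FNN) of depth $L$ represents a target of width $d$ and depth $\bar L$ when the rank satisfies
$$R\ge d/\lfloor L/\bar L\rfloor. \tag{1}$$
Their construction spends a total rank of $d$ on each target layer. Their Appendix H treats a frozen width $D>d$ by padding the target, which leaves the rank requirement unchanged.

Does a wider frozen model need a smaller rank? Two simple arguments disagree. A rank-one adapter has about $2D$ parameters, so counting parameters suggests that the rank should fall like $1/D$. In a linear network, however, a generic $d\times d$ target needs total rank $d$ at every width. For deep ReLU networks, neither prediction is correct.

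**Our Contributions.** We first show that one payment of rank $d$ can serve several target layers.

**Theorem 1 (Informal).** *Almost every frozen FNN of width $(4d)^k$ represents every target using total rank $d$ once per $k$ target layers, and rank one for each remaining target layer. For symmetric random weights, the rank-one adapters can be omitted.*

The formal statements are Theorems 4 and 5. At one extreme, rank-one LoRA works at depth $d+\bar L-1$, whereas (1) asks for depth $d\bar L$. We then show that the gain from width is limited, however the frozen weights are chosen.

**Theorem 2 (Informal).** *Every frozen FNN of width $D$, of any depth, needs total rank $\Omega(d+d\bar L/\log D)$ and at least $\Omega(\bar L\log d/\log D)$ adapted layers. This remains true if exact representation is relaxed to approximation with arbitrarily small error.*

The formal statement is Theorem 6. Table 1 in Sec. 4 lists where the two sides meet. All results concern expressive power only.

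### 1.1 Related Works

**Expressive Power of Adaptation Methods.** The closest work is Zeng & Lee (2024). We use their setting, and our Lemma 4 is a variant of their Lemma 1. Giannou et al. (2023) realize each $d\times d$ target matrix through $d^2$ trainable scales placed between two frozen matrices. We take from these two papers the use of large biases to linearize layers, and the partition of the frozen model. Our construction also stores weights in scales. It moves these scales backwards through the ReLUs, so that one adapter programs many later layers.

Chen et al. (2026) trade rank for width by adding parallel low-rank branches. The ranks of the branches still sum to at least the rank of the matrix represented. Conangla Planes (2026) gives rank–error bounds for attention. Williams et al. (2024) show that tuning biases alone reaches any fixed accuracy if the width may grow with that accuracy. Our lower bound fixes the frozen model first.

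**Expressive Power of Neural Networks.** Exponential duplication of neurons appears in the exact simulations of Vardi et al. (2022). Raghu et al. (2016) observed experimentally that, when one layer of a random network is trained, earlier layers are more powerful. Our hard targets are perturbations of the folding networks of Montúfar et al. (2014). Algebraic relations among the linear pieces of ReLU networks are studied by Alexandr & Montúfar (2025). Our count of linearly independent products is in the spirit of the lower bounds of Shoup & Smolensky (1996) for linear circuits.

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2. In a matrix product $\prod_l$, later layers stand on the left. A random matrix is *continuous* if its entries are independent and have densities. It is *symmetric continuous* if these densities are also even functions. Different layers are always independent.

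The target model $\bar f$ has widths $d_0,\dots,d_{\bar L}$ and computes
$$\bar z_0=x,\qquad \bar z_i=\mathrm{ReLU}(\bar W_i\bar z_{i-1}+\bar b_i),\qquad \bar f(x)=\bar z_{\bar L}.$$
Set $d=\max_i d_i$ and $n=\min_i d_i$. The architecture is *uniform* if all widths equal $d$. It is a *bottleneck* architecture if $\bar L$ is even and the widths are $(n,d,n,\dots,d,n)$.

The frozen model $f_0$ has the same form, with weights $W_l$, biases $b_l$, and widths $D_0,\dots,D_L$ of maximum $D$. Its input is $x$ padded with zeros, and we read its first $d_{\bar L}$ outputs.

## 2 Warm up: Expressive Power of the First Layer

We begin with the case where only the first layer may change. Call $C$ a *copy matrix* if it is nonnegative and each row has at most one nonzero entry. The coordinates of $Cy$ are then rescaled copies of those of $y$, so
$$\mathrm{ReLU}(Cy)=C\,\mathrm{ReLU}(y). \tag{2}$$
If a layer holds $Cz$, the next frozen matrix $W$ acts on $z$ as $WC$. With enough copies, this product can be anything.

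**Lemma 1.** *Let $W\in\mathbb R^{m\times 4hm}$ be symmetric continuous. With probability at least $1-he^{-m/2}$, every matrix $Y$ with $m$ rows and at most $h$ columns equals $WC$ for some copy matrix $C$.*

In particular, $Y$ can prescribe the copies that the following layer needs. Repeating this from the output to the input gives the next theorem.

**Theorem 3.** *Consider the uniform architecture. Let $\delta\in(0,1)$ and $t=\max\{d,\lceil2\ln((d+1)\bar L/\delta)\rceil\}$. Let $f_0$ have depth $\bar L$, symmetric continuous weights, arbitrary biases, and widths $D_0=d$ and $D_l=(4d+4)^{\bar L-l}\,t$ for $l\ge1$. With probability at least $1-\delta$, every target is represented exactly on $\mathbb R^d$ by changing only $W_1$ and $b_1$.*

The proofs are in Sec. A. Corollary 8 shows that the exponential width cannot be avoided.

## 3 Expressive Power of Wide FNNs with LoRA

### 3.1 Problem Setting

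In this section all frozen widths equal $D$, and $L\ge\bar L$. The adapted model $f$ has weights $W_l+\Delta W_l$ with $\operatorname{rank}(\Delta W_l)\le R_l$. As in Zeng & Lee (2024), its biases may be chosen freely. We say that $f$ *represents* $\bar f$ if they agree on $\mathcal X=[0,1]^{d_0}$. The constructions work on any bounded domain.

Our assumption involves only the frozen model, so the results hold for all targets at once.

**Assumption 1 (Non-Singularity).** *For all $1\le a\le b\le L$, every square submatrix of $\prod_{l=a}^bW_l$ is non-singular.*

**Lemma 2.** *Continuous random weights satisfy Assumption 1 with probability 1.*

### 3.2 Copying and Loading

Lemma 1 can fail without symmetry. If the later weights are all positive, tuning the first layer yields only convex functions. A rank-one adapter removes every obstruction of this kind.

**Lemma 3 (Copying).** *Suppose any $m$ columns of $W\in\mathbb R^{m\times4hm}$ are linearly independent. For every $Y$ with $m$ rows and at most $h$ columns, there are a copy matrix $C$ and a matrix $\Delta W$ of rank at most one with $(W+\Delta W)C=Y$.*

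*Proof Sketch.* Tverberg's theorem gives disjoint groups of columns whose cones share an interior vector $u$. Each group produces one column of $Y$ plus a large multiple of $u$. One adapter cancels all these multiples. ∎

The first set of copies must be written into the network. This costs the dimension of the signal, however many copies there are.

**Lemma 4 (Loading).** *Let Assumption 1 hold, let $N+h\le D$, and let $\mathcal Z\subset\mathbb R^h$ be bounded. Take consecutive frozen layers whose ranks sum to at least $h$. For all $T\in\mathbb R^{N\times h}$ and $b\in\mathbb R^N$, these layers can be adapted to map $(z,0)$ to $(\mathrm{ReLU}(Tz+b),0)$ for every $z\in\mathcal Z$.*

### 3.3 Multi-Layer ReLU FNN Representation

**Uniform Model Partition.** We cut the target into segments of $k$ layers. The first layer of a segment is loaded and the others are copied.

**Theorem 4.** *Let Assumption 1 hold, and let $D\ge(4d)^k$ for an integer $k\ge1$. Put*
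$$s=\lceil \bar L/k\rceil,\qquad M=1+\lfloor (L-\bar L)/s\rfloor.$$
*Then a uniform rank $R\ge d/M$ represents every target. For the bottleneck architecture and even $k$, rank $R\ge n/M$ suffices.*

For $k=1$ we have $M=\lfloor L/\bar L\rfloor$, which is (1). For $L\gg\bar L\gg k$, the quantity $M$ is about $k$ times larger. For $k=\bar L$, rank one suffices at depth $L=d+\bar L-1$.

**General Model Partition.** Choose $0=i_0<\dots<i_s=\bar L$ with $i_j-i_{j-1}\le k$. Divide $[L]$ into consecutive blocks $P_1,Q_1,\dots,P_s,Q_s$, where $P_j\neq\emptyset$ and $|Q_j|=i_j-i_{j-1}-1$.

**Theorem 5.** *Suppose $\sum_{l\in P_j}R_l\ge d_{i_{j-1}}$ for all $j\in[s]$, and $D\ge 2t(4d)^{k-1}$ for an integer $t\ge d$.*

1. *If Assumption 1 holds and $R_l\ge1$ on every $Q_j$, then every target can be represented.*
2. *If the weights are symmetric continuous and $t\ge2\ln(d\bar L/\delta)$, then with probability at least $1-\delta$ every target can be represented with $R_l=0$ on every $Q_j$.*

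All results of this section are proved in Sec. B.

## 4 Limits of Wide FNNs with LoRA

### 4.1 A Lower Bound for Every Frozen Model

The frozen depth, widths and weights are now arbitrary. Call a target *approximable* if
$$\inf_f\mathbb E\|f(\mathbf x)-\bar f(\mathbf x)\|_2=0,$$
where $\mathbf x$ is uniform on $\mathcal X$ and $f$ ranges over the adapted models with ranks $(R_l)_{l=1}^L$. For $p\in[n]$, define
$$\Phi_p=\prod_{i=1}^{\bar L-1}\lfloor d_i/p\rfloor^{p},\qquad \Psi_p=\prod_{l=1}^L\ \sum_{j=0}^{\min(R_l,p)}\binom{D_l}{j}\binom{D_{l-1}}{j}.$$

**Theorem 6.** *For every target architecture and $p\in[n]$, there is a nonempty open set $U$ of target parameters with the following property. For any frozen model and ranks with $\Psi_p<\Phi_p$ or $\sum_lR_l<p$, almost no target in $U$ is approximable. Consequently, if every target is approximable, then $\sum_lR_l\ge n$ and*
$$\sum_{l=1}^L\min(R_l,p)\ \ge\ \frac{p\sum_{i=1}^{\bar L-1}\log\lfloor d_i/p\rfloor}{2\log(D+1)}\qquad\text{for all }p\in[n]. \tag{3}$$

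*Proof Sketch.* We record a $p\times p$ minor of the Jacobian on each of $\Phi_p$ linear regions of the target. These minors are linearly independent polynomials in the target weights. In the adapted model, each minor is a linear combination of the same $\Psi_p$ products of adapter minors. The biases only select the coefficients from a finite list. If $\Psi_p<\Phi_p$, an approximable target therefore satisfies one of finitely many nontrivial polynomial equations. ∎

The complete proof is in Sec. C. Counting linear regions alone would not suffice, because a frozen model can have very many of them at rank zero.

The set $U$ does not depend on the ranks, and there are finitely many rank allocations within a given budget. The bound therefore persists when ranks are allocated after seeing the target.

### 4.2 Comparison with the Construction

Let $R^\star$ be the smallest uniform rank with which $f_0$ represents every target of a given architecture. All implied constants below are absolute.

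**Corollary 7.** *Let $d,\bar L\ge2$, $L\ge2\bar L$ and $D\ge16d^2$. Let $f_0$ have constant width $D$ and satisfy Assumption 1.*

1. *For the bottleneck architecture with $d\ge n^2$,*
$$R^\star=\Theta\left(\left\lceil\frac nL\Big(1+\bar L\,\frac{\log d}{\log D}\Big)\right\rceil\right).$$
2. *For the uniform architecture,*
$$\Omega\left(\left\lceil\frac dL\Big(1+\frac{\bar L}{\log D}\Big)\right\rceil\right)\le R^\star\le O\left(\left\lceil\frac dL\Big(1+\bar L\,\frac{\log d}{\log D}\Big)\right\rceil\right).$$

The lower bounds do not use Assumption 1. Thus, for the bottleneck class, a random frozen model is within a constant factor of the best frozen model of its size.

**Corollary 8.** *Consider the uniform architecture with $d,\bar L\ge2$.*

1. *Let $t=\max\{d,\lceil2\ln(d\bar L/\delta)\rceil\}$. Let $f_0$ have symmetric continuous weights, depth $L\ge\bar L$ and constant width $D\ge4t^2$. With probability at least $1-\delta$, the least number of weight matrices that must be made trainable to represent every target is $\Theta(1+\bar L\log d/\log D)$.*
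2. *Suppose a frozen model with $D_0=d$, of any depth, represents every target by tuning $W_1$ and all biases. Then $D_1\ge d^{\bar L-2}$.*

| Quantity | Necessary | Sufficient |
|---|---|---|
| $RL$, bottleneck targets with $d\ge n^2$ | $n+n\bar L\frac{\log d}{\log D}$ | the same |
| $RL$, uniform targets | $d+\frac{d\bar L}{\log D}$ | $d+d\bar L\frac{\log d}{\log D}$ |
| Number of adapted layers | $1+\bar L\frac{\log d}{\log D}$ | the same |
| Width for first-layer tuning | $d^{\bar L-2}$ | $(4d+4)^{\bar L-1}t$ |

*Table 1: Our bounds, up to absolute constants, under the hypotheses of Theorem 3 and Corollaries 7 and 8.*

## 5 Conclusions

The rank that LoRA needs falls in inverse proportion to the frozen depth. It falls only with the logarithm of the frozen width, until it reaches a floor that does not depend on the target depth.

Two questions remain open. First, our rank bounds for uniform targets differ by a factor $\log d$. Theorem 6 cannot close this gap, since $\Phi_p\le2^{d\bar L}$. Second, we show that the error below the threshold is positive but do not estimate it, and we do not bound the norms of the adapters above the threshold.

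# Appendix

## A Proofs for First-Layer Tuning

We use the following theorem of Wendel (1962). Take $g$ independent random vectors in $\mathbb R^m$, each symmetric about the origin, such that any $m$ of them are almost surely linearly independent. They lie in a common closed half-space through the origin with probability $2^{1-g}\sum_{j=0}^{m-1}\binom{g-1}{j}$.

**Proof of Lemma 1.** Split the columns of $W$ into $h$ groups of size $4m$. By Wendel's theorem and Hoeffding's inequality, a given group lies in such a half-space with probability
$$\mathbb P\big(\mathrm{Bin}(4m-1,\tfrac12)\le m-1\big)\le\mathbb P\big(\mathrm{Bin}(4m,\tfrac12)\le m\big)\le e^{-m/2}.$$
Hence, with probability at least $1-he^{-m/2}$, the nonnegative combinations of each group fill $\mathbb R^m$. Write column $j$ of $Y$ as such a combination of group $j$, and put the coefficients in column $j$ of $C$. The groups are disjoint, so $C$ is a copy matrix. ∎

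**Proof of Theorem 3.** Apply Lemma 1 with $h=d+1$ to $W_2,\dots,W_{\bar L}$. Since $D_l\ge t$ for $l\geq 1$, the total failure probability is at most $(d+1)\bar Le^{-t/2}\le\delta$.

Append a constant coordinate to the target:
$$\tilde z_l=\begin{pmatrix}\bar z_l\\1\end{pmatrix},\qquad \tilde W_l=\begin{pmatrix}\bar W_l&\bar b_l\\0&1\end{pmatrix},\qquad\tilde z_l=\mathrm{ReLU}(\tilde W_l\tilde z_{l-1}).$$
Let $C_{\bar L}\in\mathbb R^{t\times(d+1)}$ have $I_d$ in its top-left corner and zeros elsewhere. For $l=\bar L,\dots,2$, choose a copy matrix $C_{l-1}$ with
$$W_lC_{l-1}=C_l\tilde W_l-\begin{pmatrix}0&\cdots&0&b_l\end{pmatrix}.$$
Set the first layer's affine map to $x\mapsto C_1\tilde W_1\tilde z_0$. By (2), its output is $C_1\tilde z_1$. If layer $l-1$ outputs $C_{l-1}\tilde z_{l-1}$, then layer $l$ outputs
$$\mathrm{ReLU}(W_lC_{l-1}\tilde z_{l-1}+b_l)=\mathrm{ReLU}(C_l\tilde W_l\tilde z_{l-1})=C_l\tilde z_l.$$
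The final output is $(\bar f(x),0)$. ∎

## B Proofs for Wide FNNs

### B.1 Non-Singularity, Copying and Loading

**Proof of Lemma 2.** Each of the finitely many minors in Assumption 1 is a polynomial in the weights. Setting all but one factor to the identity shows that it is not the zero polynomial. Its zero set therefore has Lebesgue measure zero. ∎

**Proof of Lemma 3.** Let $Y$ have columns $y_1,\dots,y_{h'}$ with $h'\le h$, and let $w_c$ denote the columns of $W$. Tverberg (1966) proved that any $(r-1)(m+1)+1$ points of $\mathbb R^m$ can be partitioned into $r$ parts whose convex hulls have a common point. We apply this with $r=2h'$, which is possible because $(2h'-1)(m+1)+1\le4hm$.

After discarding zero coefficients, we obtain a vector $u$ and disjoint nonempty sets $H_1,\dots,H_{2h'}$ with
$$u=\sum_{c\in H_i}\lambda_cw_c\quad\text{for each }i,\qquad\lambda_c>0.$$
Put $G_j=H_{2j-1}\cup H_{2j}$. Subtracting the two expressions for $u$ shows that the columns in $G_j$ are linearly dependent. Hence $|G_j|>m$, and these columns span $\mathbb R^m$. Averaging the two expressions gives $u=\sum_{c\in G_j}\frac{\lambda_c}2w_c$.

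Write $y_j=\sum_{c\in G_j}\mu_cw_c$. Choose $\tau$ so large that every $\mu_c+\tau\lambda_c/2$ is positive. Set $C_{cj}=\mu_c+\tau\lambda_c/2$ for $c\in G_j$, and $C_{cj}=0$ otherwise. Then $C$ is a copy matrix and
$$WC=Y+\tau u\mathbf 1^\top.$$
The columns of $C$ are nonzero and have disjoint supports, so some $v$ satisfies $v^\top C=\mathbf 1^\top$. Take $\Delta W=-\tau uv^\top$. ∎

**Proof of Lemma 4.** Renumber the layers as $1,\dots,M$. Let $A_0$ consist of the first $h$ columns of $I_D$, and put $F=W_M\cdots W_1A_0$. By Assumption 1, the last $h$ rows of $F$ form a non-singular matrix. Obtain $T'$ from $F$ by replacing its first $N$ rows with $T$. Since $N+h\le D$, the last $h$ rows are unchanged.

*Weight Matrices.* Choose $0=h_0\le\dots\le h_M=h$ with $h_l-h_{l-1}\le R_l$. Let $G_l$ take its first $h_l$ columns from $T'$ and the rest from $F$. Define
$$A_l=(W_M\cdots W_{l+1})^{-1}G_l.$$
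This agrees with $A_0$ at $l=0$, and $A_M=T'$. Every $G_l$ has the same last $h$ rows as $F$, so every $A_l$ has a left inverse $A_l^+$. Set
$$\Delta W_l=(A_l-W_lA_{l-1})A_{l-1}^+=(W_M\cdots W_{l+1})^{-1}(G_l-G_{l-1})A_{l-1}^+.$$
Then $\operatorname{rank}(\Delta W_l)\le h_l-h_{l-1}\le R_l$ and $(W_l+\Delta W_l)A_{l-1}=A_l$.

*Biases.* Let $c_0=0$. For $0<l<M$, choose $c_l$ so that $A_lz+c_l>0$ on $\mathcal Z$. Let $c_M=(b,-\beta\mathbf 1)$, with $\beta$ so large that the last $D-N$ coordinates of $T'z+c_M$ are negative on $\mathcal Z$. Give layer $l$ the bias $c_l-(W_l+\Delta W_l)c_{l-1}$. By induction, its pre-activation is $A_lz+c_l$. The last layer thus outputs $(\mathrm{ReLU}(Tz+b),0)$. ∎

### B.2 Multi-Layer Representation

**Proof of Theorem 5.** Fix $j$, and write $a=i_{j-1}$ and $b=i_j$. It suffices to make the layers $P_j\cup Q_j$ map $(\bar z_a,0)$ to $(\bar z_b,0)$. All the $\bar z_i$ are bounded on $\mathcal X$.

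*Backward Step.* For $a<i\le b$, put $N_i=(4d)^{b-i}t$. Assign the layers of $Q_j$, in order, to the target layers $a+2,\dots,b$. Let $V_i$ be the top-left $N_i\times N_{i-1}$ block of the frozen matrix assigned to layer $i$. Note that $N_{i-1}=4dN_i$, and that any $N_i$ columns of $V_i$ are independent by Assumption 1.

Let $C_b$ consist of the first $d_b$ columns of $I_t$. For $i=b,\dots,a+2$, Lemma 3 gives a copy matrix $C_{i-1}\in\mathbb R^{N_{i-1}\times d_{i-1}}$ and a matrix $\Delta V_i$ of rank at most one with
$$(V_i+\Delta V_i)C_{i-1}=C_i\bar W_i. \tag{4}$$
The adapter of this layer is $\Delta V_i$ padded with zeros. Its bias is $(C_i\bar b_i,-\beta\mathbf 1)$ with $\beta$ large.

*Forward Step.* We have $N_{a+1}+d_a\le2t(4d)^{k-1}\le D$. Apply Lemma 4 to $P_j$ with the matrix $C_{a+1}\bar W_{a+1}$ and the bias $C_{a+1}\bar b_{a+1}$. By (2), this block outputs $(C_{a+1}\bar z_{a+1},0)$.

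Suppose the layer assigned to $i$ receives $(C_{i-1}\bar z_{i-1},0)$. By (4) and (2), its first $N_i$ outputs are
$$\mathrm{ReLU}\big(C_i(\bar W_i\bar z_{i-1}+\bar b_i)\big)=C_i\bar z_i.$$
Its other outputs vanish for large $\beta$. The segment ends with $(C_b\bar z_b,0)=(\bar z_b,0)$, which proves part 1.

For part 2, Assumption 1 holds almost surely by Lemma 2. Use Lemma 1 with $h=d$ to solve (4) with $\Delta V_i=0$. There are fewer than $\bar L$ blocks $V_i$, they do not depend on the target weights, and each has at least $t$ rows. The failure probability is therefore at most $d\bar Le^{-t/2}\le\delta$. ∎

**Proof of Theorem 4.** Take $t=d$ and $i_j=\min(jk,\bar L)$ in Theorem 5. The blocks $Q_j$ use $\bar L-s$ layers. This leaves $L-\bar L+s\ge sM$ layers, so each $P_j$ can receive at least $M$. Then $\sum_{l\in P_j}R_l\ge RM\ge d$. In the bottleneck case with even $k$, every $i_{j-1}$ is even, so $d_{i_{j-1}}=n$ and $RM\ge n$ suffices. ∎

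## C Proofs for the Lower Bound

Fix $p\in[n]$. Put $q_i=\lfloor d_i/p\rfloor$ and $\mathcal S=\prod_{i=1}^{\bar L-1}[q_i]^p$, so that $|\mathcal S|=\Phi_p$. An element $S\in\mathcal S$ has entries $S_{i,r}$ with $i\in[\bar L-1]$ and $r\in[p]$. We write $\theta$ for the target parameters. The *leading block* of a matrix is its top-left $p\times p$ submatrix.

### C.1 Minors of the Target Model

**Lemma 5.** *There are a nonempty open set $U$, open balls $B_S\subset\mathcal X$, and $p\times p$ matrices $J_S(\theta)$ for $S\in\mathcal S$, such that:*

1. *$J_S$ is polynomial in $\theta$ and linear in $\bar W_1$;*
2. *for $\theta\in U$, the target is affine on $B_S$, and its Jacobian there has leading block $J_S(\theta)$;*
3. *the polynomials $\det J_S$ are linearly independent.*

**Proof.** In hidden layer $i$, label $pq_i$ of the neurons by pairs $(r,j)\in[p]\times[q_i]$. Associate an activation pattern with $S$ as follows. Neuron $(r,j)$ of layer $i$ is active exactly when $j\le S_{i,r}$. The first $p$ output neurons are active. All other neurons are inactive. Let $\Lambda_i^S$ be the corresponding diagonal 0–1 matrices, and let $J_S(\theta)$ be the leading block of $\prod_{i=1}^{\bar L}\Lambda_i^S\bar W_i$. This gives part 1.

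*Folding Networks.* Let $\alpha\in\mathbb R^q$ have positive entries summing to 1. Put $a_j=\alpha_1+\dots+\alpha_j$ and $\gamma_j=(-1)^{j-1}/\alpha_j$, with $a_0=\gamma_0=0$. Define
$$g_\alpha(y)=\sum_{j=1}^q(\gamma_j-\gamma_{j-1})\,\mathrm{ReLU}(y-a_{j-1}).$$
On $(a_{j-1},a_j)$, the first $j$ ReLUs have positive arguments and the others have negative arguments. The slope there is $\gamma_j$, and $g_\alpha$ maps this interval onto $(0,1)$.

Choose such a vector $\alpha^{i,r}\in\mathbb R^{q_i}$ for each $(i,r)$, and set $y_{0,r}=x_r$ and $y_{i,r}=g_{\alpha^{i,r}}(y_{i-1,r})$. Define a target $\theta(\alpha)$ by giving neuron $(r,j)$ of layer $i$ the pre-activation $y_{i-1,r}-a^{i,r}_{j-1}$. Output neuron $r\le p$ has pre-activation $y_{\bar L-1,r}$, and all remaining neurons have pre-activation $-1$. Each of these is an affine function of the preceding layer, as required.

*Linear Regions.* Fix one choice of $\alpha$. Every piece of every fold maps onto $(0,1)$. Working backwards through the folds, we find for each $S$ an interior point $x_S\in\mathcal X$ at which every $y_{i-1,r}$ lies in the open piece numbered $S_{i,r}$. At $(\theta(\alpha),x_S)$, all pre-activations are nonzero and have the signs prescribed by $S$. By continuity and finiteness of $\mathcal S$, these signs persist on $U\times B_S$ for a neighborhood $U$ of $\theta(\alpha)$ and small balls $B_S$ around $x_S$. This gives part 2.

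*Independence.* For every $\alpha$, the matrix $J_S(\theta(\alpha))$ is diagonal, and
$$\det J_S(\theta(\alpha))=\pm\prod_{i,r}\frac1{\alpha^{i,r}_{S_{i,r}}},$$
with a sign depending only on $S$. The functions $1/\alpha_1,\dots,1/\alpha_q$ are linearly independent on the open simplex. This is trivial for $q=1$. For $q\ge2$, let one coordinate tend to zero while the others stay bounded away from zero. Products of linearly independent families in separate variables are linearly independent, which gives part 3. ∎

### C.2 Minors of the Adapted Model

Let $\Pi$ be the finite set of all assignments of "active" or "inactive" to the neurons of the frozen architecture. For $\pi\in\Pi$ and adapters $\Delta=(\Delta W_l)_{l=1}^L$, let $K_\pi(\Delta)$ be the leading block of $\prod_{l=1}^L\Lambda_l^\pi(W_l+\Delta W_l)$. On the set of inputs with pattern $\pi$, the adapted model agrees with an affine map whose linear part has leading block $K_\pi(\Delta)$. This holds for all biases.

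**Lemma 6.** *For every map $\sigma:\mathcal S\to\Pi$, there is a subspace $\mathcal V_\sigma\subset\mathbb R^{\mathcal S}$ of dimension at most $\Psi_p$ that contains $(\det K_{\sigma(S)}(\Delta))_{S\in\mathcal S}$ whenever $\operatorname{rank}(\Delta W_l)\le R_l$ for all $l$.*

**Proof.** By the Cauchy–Binet formula,
$$\det K_\pi(\Delta)=\sum_{I_0,\dots,I_L}\ \prod_{l=1}^L\det\big((W_l+\Delta W_l)[I_l,I_{l-1}]\big).$$
The sum is over sets of size $p$ with $I_0=I_L=[p]$ and with $I_l$ active under $\pi$ for every $l\ge1$. For $p\times p$ matrices, we also have
$$\det(A+B)=\sum_{|I|=|J|}\pm\det B[I,J]\,\det A[I^c,J^c],$$
where an empty minor equals 1.

Hence $\det K_\pi(\Delta)$ is a linear combination of products that contain one minor of each $\Delta W_l$, of size at most $p$. The coefficients depend only on $\pi$ and the frozen weights. Minors of $\Delta W_l$ of size above $R_l$ vanish, which leaves a fixed list of $\Psi_p$ products. For fixed $\sigma$, the vector in the lemma is the image of this list under a fixed linear map. Take $\mathcal V_\sigma$ to be the range of that map. ∎

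### C.3 From Approximation to Jacobians

**Lemma 7.** *If $\theta\in U$ is approximable, then there are a map $\sigma:\mathcal S\to\Pi$ and adapters $\Delta^{(\nu)}$ obeying the rank constraints such that $K_{\sigma(S)}(\Delta^{(\nu)})\to J_S(\theta)$ for every $S$ as $\nu\to\infty$.*

**Proof.** For an affine function $\varphi$, let $\|\varphi\|$ be the Euclidean norm of its coefficients. We claim that for each $\eta>0$ there is $c>0$ with
$$\int_E|\varphi|\ge c\|\varphi\|\qquad\text{for all affine }\varphi\text{ and all }E\subset\mathcal X\text{ of measure at least }\eta. \tag{5}$$
Normalize $\|\varphi\|=1$. If the gradient of $\varphi$ is below a small constant depending on $d_0$, then $|\varphi|\ge1/2$ on $\mathcal X$. Otherwise, $\{|\varphi|\le\varepsilon\}$ is a slab of thickness $O(\varepsilon)$. So for some $\varepsilon>0$ independent of $\varphi$, this set meets $\mathcal X$ in measure at most $\eta/2$. This proves (5) with $c=\varepsilon\eta/2$.

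Take adapted models $f_\nu$, with adapters $\Delta^{(\nu)}$, whose errors tend to zero. For each $\nu$ and $S$, some pattern $\sigma_\nu(S)$ of $f_\nu$ occupies a subset of $B_S$ of measure at least $|B_S|/|\Pi|$. On this subset, $f_\nu-\bar f$ agrees with an affine map. By (5), applied to each coordinate, the coefficients of that map tend to zero. Thus $K_{\sigma_\nu(S)}(\Delta^{(\nu)})\to J_S(\theta)$. There are finitely many maps $\mathcal S\to\Pi$, so $\sigma_\nu$ is constant along a subsequence. ∎

### C.4 Proofs of the Main Statements

**Proof of Theorem 6.** Take $U$ from Lemma 5. Let $\theta\in U$ be approximable, and take $\sigma$ from Lemma 7.

Suppose $\Psi_p<\Phi_p$. Subspaces are closed, so Lemmas 6 and 7 give $(\det J_S(\theta))_S\in\mathcal V_\sigma$. Fix a nonzero vector $c^\sigma$ orthogonal to $\mathcal V_\sigma$. Then $\theta$ is a root of $\sum_Sc^\sigma_S\det J_S$, which is a nonzero polynomial by Lemma 5.

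Suppose instead that $\sum_lR_l<p$. Telescoping the product shows that $K_\pi(\Delta)-K_\pi(0)$ has rank at most $\sum_lR_l$. Fixing any $S$ and passing to the limit gives
$$\det\big(J_S(\theta)-K_{\sigma(S)}(0)\big)=0.$$
This polynomial in $\theta$ is also nonzero, because its part of degree $p$ in $\bar W_1$ is $\det J_S$.

In both cases there are finitely many choices of $\sigma$. The approximable targets in $U$ therefore lie in the zero sets of finitely many nonzero polynomials, and have measure zero.

If every target is approximable, it follows that $\sum_lR_l\ge n$ and $\Psi_p\ge\Phi_p$ for all $p\in[n]$. Since $\sum_{j\le\rho}\binom Dj\le(D+1)^\rho$, we have
$$\Psi_p\le(D+1)^{2\sum_l\min(R_l,p)}.$$
Taking logarithms gives (3). ∎

**Proof of Corollary 7.** *Upper Bounds.* Let $k$ be the largest even integer with $(4d)^k\le D$. Then $k\ge2$ and
$$k\ge\frac{\log D}{2\log(4d)}\ge\frac{\log D}{6\log d}.$$
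In Theorem 4, this gives $s\le1+6\bar L\log d/\log D$. Also $M>(L-\bar L)/s\ge L/(2s)$. Hence $R^\star\le\lceil2ns/L\rceil$ in part 1 and $R^\star\le\lceil2ds/L\rceil$ in part 2.

*Lower Bounds.* Theorem 6 gives $R^\star L\ge n$, where $n=d$ in part 2. In particular $R^\star\ge1$. Below we use $\log(D+1)\le2\log D$.

In part 1, take $p=n$ in (3). There are $\bar L/2$ hidden layers of width $d$. The conditions $d\ge n^2$ and $d\ge2$ give $d/n\ge\max(2,\sqrt d)$, so $\lfloor d/n\rfloor\ge\sqrt{d/n}\ge d^{1/4}$. Therefore
$$R^\star L\ge\frac{n\bar L\log d}{32\log D}.$$
In part 2, take $p=\lfloor d/2\rfloor\ge d/3$. Since $\lfloor d/p\rfloor\ge2$ and $\bar L-1\ge\bar L/2$,
$$R^\star L\ge\frac{d\bar L}{24\log D}.$$
Combining these with $R^\star L\ge n$ and $R^\star\ge1$ proves both parts. ∎

**Proof of Corollary 8.** For part 1, let $k\ge1$ be the largest integer with $2t(4d)^{k-1}\le D$. Then $(4d)^k>D/(2t)\ge\sqrt D$, so $k\ge\log D/(6\log d)$. Apply part 2 of Theorem 5 with $s=\lceil\bar L/k\rceil$, placing one rank-$d$ adapter in each $P_j$. This changes at most $1+6\bar L\log d/\log D$ weight matrices.

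Conversely, at $p=1$ the left side of (3) counts the trainable weight matrices. Their number is thus at least $\bar L\log d/(8\log D)$. It is also at least one, because $\sum_lR_l\ge d$.

For part 2, Theorem 6 with $p=1$ gives $1+dD_1=\Psi_1\ge\Phi_1=d^{\bar L-1}$. Since $D_1$ is an integer and $d\ge2$, we conclude that $D_1\ge d^{\bar L-2}$. ∎
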